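\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Selection of two- and three-cluster states in systems of weakly coupled type I neurons near the onset of firing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\ge3$ identical, globally coupled neurons near a saddle-node bifurcation on an invariant circle. They interact through pulses, or through synapses that are silent at rest. The number $N$ is fixed, the distance to the bifurcation is small, and the coupling is sufficiently weak, depending on this distance. The canonical phase response curve $1-\cos\ph$ makes this problem integrable and selects no attractor. We compute its first correction and determine the resulting global dynamics. The outcome depends on the sign of $ab$, where $a\ne0$ is the cubic coefficient of the saddle-node and $b\ne0$ is the net effect of a spike. If $ab<0$, all initial phases outside a set whose measure vanishes at onset lead to a stable periodic cluster state. It has either three clusters, whose sizes are the sides of a triangle, or two clusters of equal size. Every such partition occurs, and for given $N$ the limiting basins depend on the model through a single number. If $ab>0$, the long-time average of the order parameter tends to one in the same limit. The main step is to show that the slow drift of the Watanabe--Strogatz invariants expands a natural volume whenever there are four or more clusters.
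\end{abstract}

\section{Introduction}

A population of identical oscillators may fire in unison, spread over the cycle, or break into groups that fire in turn. One would like to predict the outcome from properties of a single unit. For neurons, the usual predictor is the phase response curve (PRC) \cite{HMM,E96,GE}. If the PRC is monotone, global results are available. They include the synchronization theorem of Mirollo and Strogatz \cite{MS}, convergence to locked states \cite{MSe}, and mean-field counterparts \cite{CDRZ}. The PRC of a neuron, however, is small at both ends of the cycle, and for such curves much of the theory concerns the local stability of particular states.

The basic example is the type I neuron, which starts to fire through a saddle-node bifurcation on an invariant circle (SNIC). Near onset its PRC approaches a multiple of $1-\cos\ph$ \cite{E96,Iz}. For global coupling this approximation is degenerate: the averaged equations are the integrable system of Watanabe and Strogatz \cite{WS93,WS94}. L\"ucken and Yanchuk \cite{LY,LY2} met this degeneracy in a family of unimodal PRCs. They derived stability conditions for two-cluster states. In simulations they found intermittent synchronization when the maximum of the PRC is moved to the right, and two-cluster states when it is moved to the left. The canonical curve lies exactly between the two regimes, and they warned against regarding it as typical. This raises the question of what a population of actual type I neurons does near onset.

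We answer the question for weak coupling, for every $N\ge3$, and for neuron models of any dimension. The first correction to the canonical PRC is a skew with a logarithmic profile, whose coefficient is a local invariant of the saddle-node. For one sign of the coupling, the population stays close to synchrony for all but a small fraction of the time. For the other sign it converges to three clusters, each containing less than half of the neurons, or to two clusters of size $N/2$. These statements hold outside a set of initial phases whose measure tends to zero at onset. The precise order of limits is given in Theorem~\ref{main}.

Our starting point is the M\"obius structure of sinusoidally coupled oscillators \cite{WS94,MMS}. Networks of theta neurons with common input retain this structure, and hence have no attractors with two large clusters \cite{EM}; see \cite{Ka} for the stability of synchrony in theta networks. Perturbations that break the structure were treated in \cite{VRP,RZP}. In particular, Ronge, Zaks and Pereira \cite{RZP} use an averaged drift of cross-ratios to decide which periodic orbits persist. Departures of PRCs from the canonical shape were studied in \cite{EGO,HSS}. Here we identify the drift produced by a generic SNIC and determine the fate of almost all of its orbits. The idea of excluding a set of initial conditions by volume expansion goes back to \cite{MS}. We obtain the expansion from a concavity property with respect to the cluster sizes.

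Section~\ref{s:system} describes the networks and states the result. Section~\ref{s:slow} reduces them to a slow flow on the set where the order parameter vanishes. In Sec.~\ref{s:sub} we study this flow in the cluster subspaces and rule out four or more clusters. Sections~\ref{s:stab} and~\ref{s:sync} complete the proof for the two signs. The expansion of the PRC and the averaging step are carried out in the Appendix.

\section{The system}\label{s:system}

A single neuron is described by a smooth equation
\[
\dot x=F(x,I),\qquad x\in\mathbb R^d,
\]
with a SNIC at $I=0$. This means the following. There is an equilibrium $x_*$ with a simple zero eigenvalue, and its other eigenvalues have negative real parts. It undergoes a nondegenerate fold and disappears for $I>0$. Its unstable separatrix $\gamma_0(t)$ returns to $x_*$ outside the strong stable manifold.

For small $I>0$ there is then an exponentially stable cycle $\gamma_I$ near this loop \cite{SSTC}. We fix a transversal section through $\gamma_0(0)$, called the threshold, and place $\gamma_I(0)$ on it. Let $T$ be the period and $\Theta$ the asymptotic phase, with $\Theta(\gamma_I(t))=2\pi t/T$. Two numbers, $a$ and $T_0$, are attached to the neuron by
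\begin{equation}\label{aT}
\dot y=y^2+ay^3+O(y^4),\qquad T=\mathrm{const}\cdot I^{-1/2}+T_0+o(1).
\end{equation}
The first equation describes the flow on a center manifold at $I=0$ in a suitably scaled coordinate $y$. The coefficient $a$ does not depend on the choice of this coordinate \cite{Ta}. The second formula is verified in Appendix~\ref{a:prc}.

We consider two kinds of coupling, both of strength $\varkappa>0$.

\emph{Pulses.} A pulse acts along a smooth vector field $B(x)$ that vanishes on the threshold. The PRC is
\begin{equation}\label{prc}
Z_B(\ph)=(\nabla\Theta\cdot B)\bigl(\gamma_I(T\ph/2\pi)\bigr).
\end{equation}
We put $Z=Z_B$, so that $Z(0)=Z(2\pi)=0$. The network is the one of \cite{GE,LY}. The phases $\ph_1,\dots,\ph_N$ grow at a common constant speed. When one of them reaches $2\pi$, it is reset to $0$, and the others jump according to
\begin{equation}\label{pulse}
\ph_j\mapsto\ph_j+\frac{\varkappa}{N}Z(\ph_j).
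\end{equation}

\emph{Synapses.} The network is the smooth system
\begin{equation}\label{syn}
\dot x_i=F(x_i,I)+\frac{\varkappa}{N}\sum_{j=1}^NG(x_i,x_j).
\end{equation}
Its phases are $\ph_i=\Theta(x_i)$, and the neurons start on $\gamma_I$. We assume that the synapse is silent at rest, in the sense that
\begin{equation}\label{silent}
\|G(\cdot,\gamma_I(t))\|_{C^2}\le Ce^{-c|t|},\qquad |t|\le T/2,
\end{equation}
on a neighborhood of the loop, with $c,C>0$ independent of $I$. This holds if $G(x,x')=0$ for $x'$ near $x_*$. It also allows synaptic variables that decay exponentially after a spike. In this case we put
\begin{equation}\label{Zsyn}
B(x)=\int_{\mathbb R}G(x,\gamma_0(t))\,dt,\qquad
Z(\ph)=\int_{-T/2}^{T/2}Z_{G(\cdot,\gamma_I(t))}\Bigl(\ph+\frac{2\pi t}{T}\Bigr)dt .
\end{equation}

In both cases, let $b$ be the $y$-component of $B(x_*)$ after projection along the stable eigenspace. The coupling is excitatory if $b>0$ and inhibitory if $b<0$.

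Phase configurations are taken modulo a common rotation, and the order parameter is
\[
R=|z|,\qquad z=\frac1N\sum_je^{i\ph_j}.
\]
A cluster is a maximal group of equal phases and may have a single element. Let $\Omega$ be the set of configurations with $N$ distinct phases, and put
\[
\Sigma=\{R=0\},\qquad\Sigma^\circ=\Sigma\cap\Omega.
\]
A point of $\Sigma$ with three clusters is called a \emph{triangle state}. Its cluster sizes are the sides of a nondegenerate triangle, and its phase gaps are the exterior angles. A point of $\Sigma$ with two clusters is called an \emph{antiphase state}. Its clusters have size $N/2$ and distance $\pi$. The triangle and antiphase states form a finite set $\mathcal Q$.

We say that a statement holds \emph{near onset for weak coupling} if there is $I_0>0$, and for each $I\in(0,I_0)$ there is $\varkappa_0(I)>0$, such that it holds for $0<\varkappa<\varkappa_0(I)$. These bounds may depend on the model, on $N$, and on the set $K$ and the number $\delta$ below.

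\begin{theorem}\label{main}
Consider either of the networks above, with fixed $N\ge3$.

\textup{(i)} Let $ab<0$. There are disjoint nonempty open sets $\mathcal B_q$, $q\in\mathcal Q$, whose union has full measure and which depend only on $N$ and $T_0/a$, with the following property. Let $K\subset\mathcal B_q$ be compact and $\delta>0$. Near onset for weak coupling, all solutions with initial phases in $K$ converge to one exponentially stable periodic orbit. This orbit has exactly the clusters of $q$, and its phase differences stay within $\delta$ of those of $q$.

\textup{(ii)} Let $ab>0$. Let $K$ be a compact subset of the open set $\Omega\setminus\Sigma$, which has full measure, and let $\delta>0$. Near onset for weak coupling, all solutions with initial phases in $K$ satisfy
\[
\liminf_{t\to\infty}\frac1t\int_0^tR(t')\,dt'\ge1-\delta .
\]
\end{theorem}

For example, take independent uniform initial phases in case (i), and let first $\varkappa\to0$ and then $I\to0$. The probability of reaching the cluster pattern $q$ tends to the measure of $\mathcal B_q$. These limits are positive and sum to one. For odd $N$, the probability of exactly three clusters tends to one.

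\section{Reduction to a slow flow}\label{s:slow}

For a function $\Gamma$ on the circle, let $X[\Gamma]$ be the vector field with components
\[
X[\Gamma]_i=\frac1N\sum_j\Gamma(\ph_i-\ph_j).
\]
For weak coupling both networks are governed by $X[Z]$. We work with this field until Appendix~\ref{a:avg}, where the conclusions are transferred to small $\varkappa>0$. The letters $c$ and $C$ denote positive constants independent of $I$.

Put $\sigma(\ph)=2|\sin(\ph/2)|$ and, for small $\eps\ge0$,
\[
p_\eps(\ph)=\sin\ph\,\log(\eps+\sigma(\ph)).
\]
This function is odd and continuous, with $p_\eps(0)=0$. Uniformly in $\eps$ it satisfies
\begin{equation}\label{pprime}
p_\eps'=\log(\eps+\sigma)+O(1).
\end{equation}
The following expansion is proved in Appendix~\ref{a:prc}.

\begin{proposition}\label{expansion}
Let $ab\neq0$. There is a parameter $\eps$, asymptotically proportional to $\sqrt I$, such that a positive multiple of $Z$ equals
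\begin{equation}\label{Zexp}
\pm(1-\cos\ph)+\eta\Lambda\sin\ph+\eta h_\eps(\ph),\qquad h_\eps=p_\eps+r_\eps .
\end{equation}
Here $\pm$ is the sign of $b$, $\eta=\mp2a\eps$, and $\Lambda=\log(1/\eps)+\mathrm{const}$. The functions $r_\eps$ are uniformly Lipschitz on the circle. They converge uniformly to
\[
r_0(\ph)=\lambda(\pi-\ph)\sin\ph\quad(0\le\ph\le2\pi),\qquad\lambda=\frac{T_0}{2\pi a}.
\]
\end{proposition}

After rescaling time we therefore have to study
\begin{equation}\label{avg}
\dot\ph=\pm X_0+\eta\Lambda X_1+\eta X[h_\eps],\qquad X_0=X[1-\cos],\quad X_1=X[\sin].
\end{equation}
The three terms act at the rates $1\gg|\eta|\Lambda\gg|\eta|$, and $\eta>0$ exactly when $ab<0$. The functions $h_\eps$ converge uniformly to $h=p_0+r_0$.

\subsection{M\"obius structure}

We call $v(\ph)=c_0+c_1\cos\ph+c_2\sin\ph$, acting on all phases at once, a M\"obius field. Such fields generate the M\"obius maps of the circle, preserve cross-ratios \cite{MMS}, and satisfy
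\begin{equation}\label{mob}
\cot\frac{\ph-\psi}{2}\,\bigl(v(\ph)-v(\psi)\bigr)=v'(\ph)+v'(\psi).
\end{equation}
At each configuration, $X_0$ and $X_1$ coincide with M\"obius fields. Consider the permanent
\[
P=\sum_{\varsigma\in S_N}\prod_it_{i\varsigma(i)},\qquad t_{ij}=1-\cos(\ph_i-\ph_j).
\]
By \eqref{mob}, its derivative along a M\"obius field is $2P\sum_iv'(\ph_i)$. Hence
\begin{equation}\label{XP}
X_0P=0,\qquad X_1P=2NR^2P .
\end{equation}
If $P=0$, some cluster has more than $N/2$ elements. Indeed, otherwise we can number the oscillators cluster by cluster, and the cyclic shift by $\lfloor N/2\rfloor$ gives a positive term. In particular, $P>0$ on $\Sigma$.

For $|\zeta|<1$, let $\mathcal M_\zeta$ be the map $e^{i\ph}\mapsto(e^{i\ph}-\zeta)/(1-\bar\zeta e^{i\ph})$. If $P(\ph)>0$, then
\begin{equation}\label{buse}
\log\frac{P(\ph)}{P(\mathcal M_\zeta\ph)}=2\sum_j\log\frac{|1-\bar\zeta e^{i\ph_j}|^2}{1-|\zeta|^2}.
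\end{equation}
The right-hand side is the function used in \cite{DE,WS94}. It is a sum of Busemann functions, so its hyperbolic Hessian is positive definite as soon as there are three distinct phases. Its critical points are the $\zeta$ with $\mathcal M_\zeta\ph\in\Sigma$. Thus a M\"obius orbit with at least three clusters meets $\Sigma$ at most once, and does so transversally. For $\ph\in\Omega$, the sum in \eqref{buse} is at least $(N-2)\log\frac1{1-|\zeta|}-C$, locally uniformly in $\ph$. It therefore attains a minimum.

This gives a smooth submersion $\Pi:\Omega\to\Sigma^\circ$, the projection along M\"obius orbits. The function
\[
H=\log P\circ\Pi-\log P
\]
is nonnegative on $\Omega$. For compact $K'\subset\Sigma^\circ$ and any $H_1$, the set $\{\Pi\ph\in K',\,H\le H_1\}$ is compact in $\Omega$. On this set
\begin{equation}\label{comp}
H\asymp R^2\asymp\operatorname{dist}(\ph,\Pi\ph)^2 ,
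\end{equation}
where $\asymp$ means equality up to factors bounded above and below.

\subsection{The slow flow}

Put $u_j=(\cos\ph_j,\sin\ph_j)^{\mathsf T}$ and $M=\frac1N\sum_ju_ju_j^{\mathsf T}$. On $\Sigma$, the matrix $M$ is singular only at antiphase states. Elsewhere $\Sigma$ is a manifold, and its normal space is spanned by the M\"obius fields $\cos$ and $\sin$. The orthogonal projection of $X[h]$ onto $\Sigma$ is
\begin{equation}\label{Y}
Y_i=X[h]_i-u_i^{\mathsf T}M^{-1}\frac1N\sum_ju_jX[h]_j .
\end{equation}
On $\Sigma^\circ$ this field is smooth and equals $d\Pi(X[h])$. We call its flow on $\Sigma^\circ$ the \emph{slow flow}. It depends only on $N$ and $\lambda$.

\begin{lemma}\label{approx}
Let $K\subset\Omega$ be compact, and consider solutions of \eqref{avg} with $\ph(0)\in K$.

\textup{(a)} Let $\eta>0$. Suppose that the slow orbits $\psi(\tau)$ with $\psi(0)=\Pi\ph(0)$ exist up to a time $\tau_1>0$. Then $\ph(\tau_1/\eta)\to\psi(\tau_1)$ as $\eps\to0$, uniformly on $K$.

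\textup{(b)} Let $\eta<0$, $K\cap\Sigma=\emptyset$ and $\delta_1>0$. For small $\eps$, all these solutions enter $\{P<\delta_1\}$.
\end{lemma}

\begin{proof}
In the time $\tau=|\eta|t$, equation \eqref{XP} gives
\[
\frac{d\,\Pi\ph}{d\tau}=\operatorname{sign}\eta\cdot d\Pi(X[h_\eps]),\qquad
\frac{dH}{d\tau}=\operatorname{sign}\eta\cdot\bigl(-2N\Lambda R^2+dH(X[h_\eps])\bigr).
\]
For (a), take a compact neighborhood $K'\subset\Sigma^\circ$ of the slow orbit segments, and take $H_1>\max_KH$. As long as $\Pi\ph\in K'$ and $H\le H_1$, relation \eqref{comp} yields
\[
H(\tau)\le H(0)e^{-c\Lambda\tau}+C/\Lambda .
\]
For small $\eps$ the level $H_1$ is thus not reached. Moreover,
\[
\Bigl|\frac{d\,\Pi\ph}{d\tau}-Y(\Pi\ph)\Bigr|\le C\sqrt H+C\|h_\eps-h\|_\infty ,
\]
and the integral of the right-hand side tends to zero. By Gronwall's inequality, $\Pi\ph$ stays in $K'$ and converges uniformly to $\psi$. Since $H(\tau_1)\to0$, the claim follows.

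For (b), take a compact neighborhood $K'$ of $\Pi K$, and take $H_1>\max_K H$ with $e^{-H_1}\max P<\delta_1$. Now $dH/d\tau\ge c\Lambda H-C$, and $\min_KH>0$. The level $H_1$ is therefore reached within a time $O(1/\Lambda)$, before $\Pi\ph$ can leave $K'$. At that moment $P<\delta_1$.
\end{proof}

\section{Dynamics in the cluster subspaces}\label{s:sub}

\subsection{Expansion of volume}

Fix $n\ge3$ clusters with relative sizes $m_i>0$, $\sum m_i=1$. Let their positions be $\theta_1<\dots<\theta_n<\theta_{n+1}=\theta_1+2\pi$, and write $g_i=\theta_{i+1}-\theta_i$. In this subsection indices refer to clusters. Thus $u_i=(\cos\theta_i,\sin\theta_i)^{\mathsf T}$, $M=\sum m_iu_iu_i^{\mathsf T}$, and $X[h]$ becomes
\[
X_i=\sum_{j\ne i}m_jh(\theta_i-\theta_j).
\]
The corresponding part of $\Sigma$ is the \emph{face} $\Sigma_m=\{\sum m_iu_i=0\}$. Formula \eqref{Y} defines a smooth field $Y$ on it. By \eqref{mob}, the form
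\[
\omega=\frac{d\theta_1\wedge\dots\wedge d\theta_n}{\prod_i\sin(g_i/2)}
\]
is M\"obius invariant. It is known in other contexts as the Parke--Taylor form or cell form \cite{BCS}. Contracting it with the normal fields $E_1=(\cos\theta_i)_i$ and $E_2=(\sin\theta_i)_i$ gives a volume form $\omega_m$ on $\Sigma_m$. Both $\omega_m$ and $Y$ are rotation invariant, so the divergence is the same before and after rotations are factored out.

\begin{proposition}\label{vol}
For every $\lambda\in\mathbb R$, and at every point of $\Sigma_m$,
\[
\dv_{\omega_m}Y\ge\frac{n-3}{24}\,\min_ig_i^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a formula for the divergence.} Write $Y=X+c_1E_1+c_2E_2$, with $c_1,c_2$ extended smoothly off $\Sigma_m$. Split vectors into a tangential part and components along $E_1,E_2$, and denote the latter by superscripts. The Leibniz rule for the Lie derivative gives
\[
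\dv_{\omega_m}Y=\dv_\omega Y-[E_1,Y]^1-[E_2,Y]^2 .
\]
The derivatives of $c_1$ and $c_2$ cancel in this expression. The fields $E_1,E_2$ preserve $\omega$, and their bracket is a rotation, which is tangent to $\Sigma_m$. We may therefore replace $Y$ by $X$ on the right. The normal components of a vector $\xi$ are $M^{-1}\sum m_iu_i\xi_i$. Hence the divergence equals
\begin{equation}\label{D}
D(\theta,m)=\dv_\omega X-\tr(M^{-1}\mathsf T).
\end{equation}
Here
\begin{equation}\label{divX}
\dv_\omega X=\sum_i\sum_{j\ne i}m_jh'(\theta_{ij})-\frac12\sum_i\cot\frac{g_i}{2}\,(X_{i+1}-X_i),\qquad\theta_{ij}=\theta_i-\theta_j ,
\end{equation}
and $\mathsf T$ is the symmetric matrix with quadratic form
\begin{equation}\label{Tform}
e^{\mathsf T}\mathsf Te=\sum_{i\ne j}m_im_j\bigl[h'(\theta_{ij})e_i(e_i-e_j)-h(\theta_{ij})e_ie_i'\bigr].
\end{equation}
In the last formula $e=(\cos\alpha,\sin\alpha)^{\mathsf T}$, $e_i=\cos(\theta_i-\alpha)$ and $e_i'=-\sin(\theta_i-\alpha)$.

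\emph{Step 2: concavity in the cluster sizes.} We symmetrize \eqref{Tform} in $i,j$ and write $S_{ij}=\theta_i+\theta_j-2\alpha$. The even part $r_0$ of $h$ satisfies $r_0\cos-r_0'\sin=\lambda\sin^2$. It contributes
\[
\frac\lambda2\sum_{i,j}m_im_j\sin S_{ij}\,\sin^2\theta_{ij}.
\]
When this is expanded in exponentials, every term has frequency $\pm1$ in $\theta_i$ or in $\theta_j$. The sum vanishes because $\sum m_iu_i=0$.

For the odd part $p_0$ we use
\begin{gather*}
p_0'(\ph)=\cos\ph\,\log\sigma(\ph)+\tfrac12(1+\cos\ph),\qquad 2e_ie_j=\cos\theta_{ij}+\cos S_{ij},\\
(e_i-e_j)^2=(1-\cos S_{ij})(1-\cos\theta_{ij}),\qquad e_ie_i'-e_je_j'=-\cos S_{ij}\sin\theta_{ij}.
\end{gather*}
The result is
\[
e^{\mathsf T}\mathsf Te=\sum_{i,j}m_im_j\,\mathcal K(\theta_{ij})e_ie_j+\frac14\sum_{i,j}m_im_j(1+\cos\theta_{ij})(e_i-e_j)^2 ,
\]
where $\mathcal K=(1-\cos)\log\sigma$. Since $\sum m_iu_i=0$, the second term equals $\frac12e^{\mathsf T}(M-M^2)e$. As $\tr M=1$, it contributes $\frac12$ to $\tr(M^{-1}\mathsf T)$. From $\log\sigma=-\sum_{k\ge1}k^{-1}\cos k\ph$ we obtain
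\[
\mathcal K(\ph)=\frac12-\frac34\cos\ph+\sum_{k\ge2}\frac{\cos k\ph}{k(k^2-1)} .
\]
Put $\mathbf a_k=\sum_jm_je^{ik\theta_j}u_j\in\mathbb C^2$. Then $\mathbf a_0=0$ and $\mathbf a_1^*M^{-1}\mathbf a_1=\tr M=1$. Consequently
\begin{equation}\label{trace}
\tr(M^{-1}\mathsf T)=-\frac14+\sum_{k\ge2}\frac{\mathbf a_k^*M^{-1}\mathbf a_k}{k(k^2-1)} .
\end{equation}

Now freeze the positions, and assume for the moment that no two are antipodal. Let $m$ range over the polytope of real weights
\[
\mathcal W=\Bigl\{m_i\ge0,\ \sum m_i=1,\ \sum m_iu_i=0\Bigr\}.
\]
On $\mathcal W$ the matrix $M$ is positive definite. We define $D$ there by \eqref{D}--\eqref{Tform}, and \eqref{trace} remains valid. Both $M$ and $\mathbf a_k$ are linear in $m$, and
\[
\mathbf a^*M^{-1}\mathbf a=\max_{\mathbf v\in\mathbb C^2}\bigl(2\re\mathbf v^*\mathbf a-\mathbf v^*M\mathbf v\bigr).
\]
Thus \eqref{trace} is convex in $m$. Since \eqref{divX} is linear in $m$, the function $D$ is concave. It suffices to prove the bound at the vertices of $\mathcal W$.

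\emph{Step 3: the vertices.} A vertex has exactly three nonzero weights, and the gaps between these three points are less than $\pi$. For the three points alone we have $D=0$, because their face is a single rotation orbit. We put back the $n-3$ weightless points one at a time. This changes neither \eqref{trace} nor the velocity field
\[
v(\ph)=\sum_jm_jh(\ph-\theta_j).
\]
Insert a point $\theta$ between the neighbors $\theta_-=\theta-g_-$ and $\theta_+=\theta+g_+$. Then \eqref{divX} increases by
\[
\begin{aligned}
\Delta=v'(\theta)&+\tfrac12\cot\tfrac{g_-+g_+}{2}\,\bigl(v(\theta_+)-v(\theta_-)\bigr)\\
&-\tfrac12\cot\tfrac{g_-}{2}\,\bigl(v(\theta)-v(\theta_-)\bigr)-\tfrac12\cot\tfrac{g_+}{2}\,\bigl(v(\theta_+)-v(\theta)\bigr).
\end{aligned}
\]
By \eqref{mob}, this expression vanishes on M\"obius fields. Subtract from $v$ the M\"obius field that agrees with it at $\theta_-,\theta,\theta_+$, and call the difference $\tilde v$. Then $\Delta=\tilde v'(\theta)$.

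On $(0,2\pi)$ one has
\[
h''+h=\tfrac12\cot\tfrac\ph2-\sin\ph-2\lambda\cos\ph .
\]
The last two terms disappear on summing with the weights $m_j$. Hence, on $(\theta_-,\theta_+)$,
\[
\chi:=\tilde v''+\tilde v=\frac12\sum_jm_j\cot\frac{\ph-\theta_j}{2}+\mathrm{const},\qquad\chi'\le-\frac14 .
\]
Let $\langle\cdot\rangle_-$ be the mean over $(\theta_-,\theta)$ with weight $\sin(\ph-\theta_-)$. Let $\langle\cdot\rangle_+$ be the mean over $(\theta,\theta_+)$ with weight $\sin(\theta_+-\ph)$. The singularities of $\tilde v'$ at $\theta_\pm$ are at most logarithmic, so integration by parts gives
\[
\langle\chi\rangle_-=\Delta\cot\frac{g_-}2,\qquad\langle\chi\rangle_+=-\Delta\cot\frac{g_+}2 .
\]
Both weights are positive and concave, so their centers of mass lie in the middle thirds of their intervals. Therefore
\[
\Delta\Bigl(\cot\frac{g_-}2+\cot\frac{g_+}2\Bigr)\ge\frac14\bigl(\langle\ph\rangle_+-\langle\ph\rangle_-\bigr)\ge\frac{g_-+g_+}{12}.
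\]
Since $0<\cot(g_\pm/2)\le2/g_\pm$, we get $\Delta\ge g_-g_+/24$. Summing over the $n-3$ insertions proves the bound.

Finally, suppose that there are antipodal pairs. We remove them by a small change of the positions. The vectors $(1,u_i)$ span $\mathbb R^3$ and all $m_i$ are positive, so a small change of $m$ restores the constraints. The bound follows by continuity of $D$.
\end{proof}

\subsection{Four or more clusters do not attract}

Indices now refer to oscillators again. Given a partition into groups $A$, we write $i\sim j$ for members of the same group. Near the corresponding cluster subspace, let $\theta_A$ be the mean phase of group $A$, and let $w_i=\ph_i-\theta_A$ for $i\in A$. The singular part of $X[h_\eps]$ is
\[
W_\eps(w)_i=\frac1N\sum_{j\sim i}p_\eps(w_i-w_j).
\]
As long as the groups remain separated, $X[h_\eps]-W_\eps$ is Lipschitz uniformly in $\eps\ge0$. Since $p_\eps$ is odd, $W_\eps$ has mean zero on each group. Symmetrization and \eqref{pprime} show that, for small $\delta$ and $|w|,|\tilde w|,\eps\le\delta$,
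\begin{equation}\label{diss}
\sum_{i\in A}\bigl(W_\eps(w)-W_\eps(\tilde w)\bigr)_i(w_i-\tilde w_i)\le-c\log\frac1\delta\,\sum_{i\in A}(w_i-\tilde w_i)^2 .
\end{equation}

\begin{proposition}\label{ae}
A forward slow orbit whose closure contains no antiphase state exists for all positive times. For almost every initial point in $\Sigma^\circ$, the closure of the forward slow orbit contains a point of $\mathcal Q$.
\end{proposition}

\begin{proof}
Suppose that the closure contains no antiphase state. Then $M^{-1}$ is bounded along the orbit, and so is the M\"obius correction in \eqref{Y}. Let $\ph_i$ and $\ph_k$ be at distance $g\le1$. By \eqref{pprime}, $\dot g/g$ differs by a bounded amount from the mean of $\frac1N\sum_j\log\sigma(\cdot-\ph_j)$ over the arc between them. The mean of each logarithm lies between $\log g-C$ and $C$. For $j=i,k$ it is at most $\log g$. Hence
\[
\log g-C\le\frac{\dot g}{g}\le\frac2N\log g+C .
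\]
The lower bound excludes collisions in finite time and proves the first claim. By the upper bound, each distance either tends to zero or stays bounded away from zero. The orbit therefore approaches a compact subset of a face with some number $n\ge3$ of clusters. If $n=3$, this face is a triangle state.

There are finitely many faces, each a countable union of compact sets. It remains to show that the orbits approaching a given compact subset $K$ of a face with $n\ge4$ form a null set.

Let $\xi\in\mathbb R^{n-3}$ consist of the cross-ratios of the group means $(\theta_1,\theta_2,\theta_3,\theta_k)$, $k\ge4$. A M\"obius orbit meets the face at most once and transversally, so $\xi$ is a global coordinate on the face. Thus $(\xi,w)$ are coordinates on a neighborhood $U=K'\times\{|w|\le\delta\}$ of $K$ in $\Sigma$, where $K'$ is a fixed compact neighborhood of $K$ in the face. If $n=N$, the variable $w$ is absent. The slow flow takes the form
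\begin{equation}\label{skew}
\dot\xi=f_1(\xi,w),\qquad\dot w=W_0(w)+f_2(\xi,w).
\end{equation}
We claim that $f_1$ and $f_2$ are finite sums of products of smooth functions with Lipschitz functions of $w$. Indeed, $W_0$ does not move the group means. It enters the correction in \eqref{Y} only through
\[
\sum_iu_iW_0(w)_i=\frac1{2N}\sum_{i\sim j}(u_i-u_j)\,p_0(w_i-w_j),
\]
and the function $\ph\,p_0(\ph)$ is Lipschitz near zero. This proves the claim. In particular, $f_1$, $f_2$ and $\partial_\xi f_1$ are Lipschitz, with constants independent of small $\delta$.

For the difference $(\Delta\xi,\Delta w)$ of two orbits in $U$, estimate \eqref{diss} gives
\[
\frac{d|\Delta w|}{d\tau}\le\Bigl(C-c\log\frac1\delta\Bigr)|\Delta w|+C|\Delta\xi|,\qquad
\frac{d|\Delta\xi|}{d\tau}\ge-C\bigl(|\Delta\xi|+|\Delta w|\bigr).
\]
For any $\nu\in(0,1)$, the cone $|\Delta w|\le\nu|\Delta\xi|$ is thus forward invariant once $\delta$ is small. The same holds for tangent vectors along orbits in $\Sigma^\circ$.

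Let $\mathcal S$ be the set of points of $U\cap\Sigma^\circ$ whose forward orbits stay in $U$, and let $\mathcal S_w$ be its slice at a fixed $w$. By the cone condition, the map $\xi(0)\mapsto\xi(\tau)$ is injective on $\mathcal S_w$. It is smooth near this set. Its derivative $J$ satisfies
\[
\dot J=(\partial_\xi f_1+\partial_wf_1\,L)J\quad\text{with }\|L\|\le\nu .
\]
The Jacobian of this map with respect to $\omega_m$ therefore has logarithmic growth rate $\dv_{\omega_m}Y+O(\nu+\delta)$. By Proposition~\ref{vol}, the rate is at least some $c>0$ if $\nu$ and $\delta$ are small. It follows that
\[
e^{c\tau}\omega_m(\mathcal S_w)\le\omega_m(K')<\infty\qquad\text{for all }\tau\ge0 .
\]
Hence every slice is null, and so is $\mathcal S$. An orbit approaching $K$ lies in $\mathcal S$ at some integer time. The time maps of the slow flow are local diffeomorphisms, so such orbits form a null set.
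\end{proof}

\section{Stability of two- and three-cluster states}\label{s:stab}

The slow flow describes \eqref{avg} only on bounded intervals of slow time. To pass to infinite time, we show that each state in $\mathcal Q$ has a trapping neighborhood that does not shrink as $\eps\to0$.

\begin{lemma}\label{trap}
Let $\eta>0$ and $q\in\mathcal Q$. There is an open neighborhood $U_q$ of $q$ in the full phase space such that, for all small $\eps$, system \eqref{avg} has an equilibrium $q_\eps=q+O(\eps)$ with the clusters of $q$, and
\begin{equation}\label{decay}
|\ph(t)-q_\eps|\le Ce^{-\eta t}|\ph(0)-q_\eps|\qquad\text{for }\ph(0)\in U_q,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Write displacements from $q$ as $\bx=(\vartheta,w)$, where $\vartheta$ is the displacement of the cluster means modulo rotation. The differential of $z$ at $q$ is injective in $\vartheta$ and vanishes in $w$. Therefore
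\begin{equation}\label{Rlow}
R^2(q+\bx)\ge c|\vartheta|^2-C|\bx|^4 .
\end{equation}

\emph{A Lyapunov function.} We construct a smooth function $V$ near $q$ that is invariant under permutations within clusters, has a nondegenerate minimum $V(q)=0$, and satisfies
\begin{equation}\label{XV}
X_0V=0,\qquad X_1V=-2NR^2 .
\end{equation}
Start with $V=\log P(q)-\log P$. It has the required symmetry and satisfies \eqref{XV} by \eqref{XP}.

Let $q$ be an antiphase state. The permutations that do not exchange the two clusters contribute $O(|\bx|^4)$ to $P$. Expanding the other terms gives
\[
V(q+\bx)=\frac1N\sum_{i\in A_1,\,j\in A_2}(\bx_i-\bx_j)^2+O(|\bx|^4),
\]
where $\bx_i$ is the displacement of the $i$-th phase. The quadratic form is positive definite modulo rotation.

Let $q$ be a triangle state. Near $q$, the plane $w=0$ is a M\"obius orbit. By \eqref{buse}, $V$ has a nondegenerate minimum on this plane. By symmetry, the expansion of $V$ contains no terms linear in $w$. Add to $V$ a large multiple of
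\[
\sum\frac{t_{ij}t_{kl}}{t_{ik}t_{jl}},
\]
where the sum runs over all $i\sim j$ and all $k,l$ such that $i,k,l$ lie in three different clusters. This sum is symmetric, M\"obius invariant and comparable to $|w|^2$. The new function has all the required properties.

In both cases, symmetry forces the quadratic part of $V$ to have the form
\begin{equation}\label{quad}
V_2(\vartheta)+\sum_Ac_A\sum_{i\in A}w_i^2,\qquad c_A>0 .
\end{equation}

\emph{The equilibrium.} An antiphase state is an equilibrium of \eqref{avg} by symmetry, and we put $q_\eps=q$. For a triangle state we work in the invariant plane $w=0$. Modulo rotation, $X_0$ and $X_1$ vanish at $q$. The components of $X_0$ are $1-\re(\bar ze^{i\theta_A})$. A nonzero first harmonic cannot take the same value at three points, and $\vartheta\mapsto dz(\vartheta)$ is injective. Hence $DX_0(q)$ is invertible in this plane. The field $X[h_\eps]$ is bounded in $C^1$ on the plane near $q$. The implicit function theorem gives $q_\eps=q+O(\eta)$.

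\emph{The estimate.} Write the solution as $q_\eps+\bx$. Subtracting the equation for $q_\eps$, we find
\[
\dot\bx=\pm X_0(q+\bx)+\eta\Lambda X_1(q+\bx)+\eta W_\eps(w)+O(\eta|\bx|).
\]
Let $|\bx|\le\delta$, and take $\eps\le\delta$ so small that $\Lambda\ge\log(1/\delta)$. The field $W_\eps$ is bounded, so the higher-order terms of $V$ contribute $O(|\bx|^2)$ to $dV(W_\eps)$. From \eqref{XV}, \eqref{quad} and \eqref{diss} we obtain
\[
\frac{d}{dt}V(q+\bx)\le-c\eta\log\frac1\delta\,\bigl(R^2(q+\bx)+|w|^2\bigr)+C\eta|\bx|^2 .
\]
The constants do not depend on $\delta$. By \eqref{Rlow}, the right-hand side is at most $-2\eta V(q+\bx)$ once $\delta$ is fixed small enough. This proves \eqref{decay} on a ball $U_q$ whose radius is a small multiple of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\mathcal B_q$ be the set of $\ph\in\Omega$ for which the closure of the forward slow orbit of $\Pi\ph$ contains $q$. These sets depend only on $N$ and $\lambda=T_0/2\pi a$. Their union has full measure by Proposition~\ref{ae}, since $\Pi$ is a submersion.

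Consider a slow orbit that starts in $U_q$. Letting $\eps\to0$ in \eqref{decay} and using Lemma~\ref{approx}(a), we get
\[
|\psi(\tau)-q|\le Ce^{-\tau}|\psi(0)-q|
\]
as long as the orbit exists. If it exists forever, it converges to $q$. Otherwise its closure contains an antiphase state, which must be $q$ if $U_q$ is small. Thus $\ph\in\mathcal B_q$ if and only if the slow orbit of $\Pi\ph$ enters $U_q$. In particular, $\mathcal B_q$ is open.

The set $\mathcal B_q$ is nonempty because $U_q$ meets $\Sigma^\circ$. For an antiphase state, spread both clusters in the same way. For a triangle state, choose a small $w$ that separates all phases and solve $z=0$ for $\vartheta$.

Let $K\subset\mathcal B_q$ be compact. Cover it by finitely many compact sets, for each of which the slow orbits lie in $U_q$ at a common positive time. By Lemmas~\ref{approx}(a) and~\ref{trap}, for small $\eps$ the set $K$ lies in the basin of $q_\eps$ under \eqref{avg}. A solution has at most one limit, so the sets $\mathcal B_q$ are disjoint. By \eqref{decay}, $q_\eps$ is a hyperbolic sink of the smooth field $X[Z]$. Appendix~\ref{a:avg} now gives the assertion for small $\varkappa$.
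\end{proof}

\section{Attraction toward the synchronous state}\label{s:sync}

For $\eta<0$ the solutions move toward the set $\{P=0\}$, on which one cluster contains a majority of the neurons. We first show that the leading part of the dynamics synchronizes all states in this set.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Consider an orbit of $\pm X_0$ in $\{P=0\}$, and measure the phases from the majority cluster. They then remain in $[0,2\pi)$, and
\[
\pm\frac{d}{dt}\frac1N\sum_j\ph_j=\re z-|z|^2=\re(1-z)-|1-z|^2 .
\]
Let $\mu\le(N-1)/2N$ be the fraction of oscillators outside the majority cluster. Then $1-z=\mu(1-z')$ with $|z'|\le1$, which gives $|1-z|^2\le2\mu\re(1-z)$. The right-hand side above is therefore at least $(1-R)/N$. Hence
\begin{equation}\label{int}
\int_0^\infty(1-R)\,dt\le2\pi N .
\end{equation}

Put $t_1=8\pi N/\delta$. The field \eqref{avg} converges uniformly to $\pm X_0$. By \eqref{int} and compactness, there is $\delta_1\in(0,\min_\Sigma P)$ with the following property for all small $\eps$: along every solution starting in $\{P\le\delta_1\}$, the mean of $1-R$ over $[0,t_1]$ is at most $\delta/2$.

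On the set $\{\delta_1/2\le P\le\delta_1\}$, the order parameter is bounded away from zero. By \eqref{XP}, for small $\eps$ we have there
\[
\dot P=2N\eta\Lambda R^2P+O(|\eta|)<0 .
\]
Thus $\{P\le\delta_1\}$ is forward invariant. By Lemma~\ref{approx}(b), all solutions from $K$ enter its interior. Dividing the subsequent time into intervals of length $t_1$ proves the assertion for \eqref{avg}, with $\delta/2$ in place of $\delta$. The entrance, the invariance and the estimate on each interval persist for small $\varkappa$ by Appendix~\ref{a:avg}.
\end{proof}

\section{Discussion}

We asked which collective state is chosen by type I neurons when the canonical model leaves the choice open. Near onset and for weak coupling, the answer depends on the sign of the cubic coefficient $a$. If $a>0$, excitation leads to approximate synchrony in the time average, and inhibition leads to two or three clusters. If $a<0$, the roles are exchanged. The time course of the synapse affects \eqref{Zexp} in the limit only through the constant in $\Lambda$. It has no influence on the limiting basins.

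For excitation, the maximum of \eqref{Zexp} lies to the right of $\pi$ when $a>0$ and to the left when $a<0$. The two cases thus match the two regimes observed in \cite{LY}. On the clustering side, however, all triangle states occur, and they are the only outcome for odd $N$. This does not conflict with the band of unequal two-cluster states in \cite{LY}, which concerns large $N$ at fixed skew. The particular family of PRCs used there is not of the form \eqref{Zexp}, and our theorem does not cover it.

The result is asymptotic, and we give no bounds that are uniform in $N$. The two slow rates differ only by the factor $\log(1/\eps)$, so the admissible range of $I$ may be very small, especially for slow synapses. For a fixed $I$ we do not exclude further attractors with small basins. Finally, part (ii) does not decide between exact synchrony and the rare departures from it described in \cite{LY,LY2}. That distinction involves the PRC within $O(\eps)$ of the threshold, where it depends on the details of the spike.

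\section{Appendix}

\subsection{Expansion of the phase response curve}\label{a:prc}

Here we prove Proposition~\ref{expansion} and the formula for $T$ in \eqref{aT}.

\emph{Local coordinates.} By the reduction theorem \cite[Ch.~5]{SSTC}, there are coordinates $(y,s)$ near $x_*$, of any prescribed finite smoothness in $(x,I)$, in which
\[
\dot y=f(y,I),\qquad\dot s=\mathsf A(y,s,I)s ,
\]
and $\mathsf A(0,0,0)$ is a stable matrix. We choose an inner product in which this matrix is strictly dissipative. By the implicit function theorem, an $I$-dependent affine change of $y$ achieves $f''(0)=2$ and $f'(0)=af(0)$. Define $\eps$ by $f(0)=\eps^2$. Then $\eps=c\sqrt I\,(1+O(I))$. With $\varrho^2=\eps^2+y^2$, Taylor's formula gives
\begin{equation}\label{f}
f=\varrho^2\bigl(1+ay+e_0(y)\bigr),\qquad e_0=O(\varrho^2),\quad e_0'=O(\varrho).
\end{equation}
Fix a small chart. Choose $t_0$, independent of $I$, such that $\gamma_I(t)$ lies in the chart for $t\in\mathcal J=[t_0,T-t_0]$. On bounded time intervals $\gamma_I\to\gamma_0$. Hence the values of $y$ at the ends of $\mathcal J$ have nonzero limits of opposite signs. On $\mathcal J$ we have
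\begin{equation}\label{sdecay}
|s|+|\dot s|+|\ddot s|\le Ce^{-ct},\qquad 1/f\le C(1+t)^2 .
\end{equation}
The second bound follows from $|\frac{d}{dt}f^{-1/2}|=|f'|/2\sqrt f\le C$.

\emph{The adjoint solution.} The function $Q(t)=\frac T{2\pi}\nabla\Theta(\gamma_I(t))$ is the periodic solution of the adjoint variational equation with $Q\cdot F=1$. In the chart write $Q=(Q_y,Q_s)$, and put $Q_*=|Q(T-t_0)|$. Since $f$ does not depend on $s$, the equation for $Q_s$ is closed. It contracts in backward time, so on $\mathcal J$
\[
|Q_s|\le CQ_*e^{-c(T-t)},\qquad|Q_yf-1|=|Q_s\cdot\dot s|\le CQ_*e^{-cT}.
\]
Thus $|Q(t_0)|\le C+CQ_*e^{-cT}$. The adjoint equation on $[-t_0,t_0]$ gives $Q_*\le C|Q(t_0)|$. For small $I$ it follows that $Q_*$ is bounded, and so are $Q$ and $\dot Q$ outside $\mathcal J$.

Let $B=(B_y,B_s)$ be any $C^2$ vector field, and put $\beta(y)=B_y(y,0)$. On $\mathcal J$,
\begin{equation}\label{QB}
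Q\cdot B-\frac{\beta(y)}{f}=\frac{B_y(y,s)-B_y(y,0)}{f}-\frac{Q_s\cdot\dot s}{f}B_y+Q_s\cdot B_s .
\end{equation}
By \eqref{sdecay}, the right-hand side and its time derivative are bounded by $C\|B\|_{C^2}$.

\emph{The phase.} Define $\theta\in(0,2\pi)$ by $y=-\eps\cot(\theta/2)$, so that $\sigma(\theta)=2\eps/\varrho$. By \eqref{f},
\begin{equation}\label{dt}
2\eps\frac{dt}{d\theta}=\frac{\varrho^2}{f}=1+a\eps\cot\frac\theta2+O\Bigl(\frac{\eps^2}{\sigma(\theta)^2}\Bigr).
\end{equation}
Integration gives
\begin{equation}\label{time}
2\eps t=\theta+2a\eps\log\frac{\sigma(\theta)}{\eps}+\eps k,\qquad
k=k(t_0)+2\int_{y(t_0)}^{y}\Bigl(\frac1f-\frac{1-ay}{\varrho^2}\Bigr)dy .
\end{equation}
The number $k(t_0)$ converges as $\eps\to0$. The integrand is bounded and converges for $y\ne0$. Hence $k$ is bounded, and it converges to a constant $k_0$ on compact subsets of $0<\theta<2\pi$. At $t=T-t_0$, the quantities $k$, $\sigma(\theta)/\eps$ and $(2\pi-\theta)/\eps$ also converge, the last two to a positive limit. Therefore $T-\pi/\eps$ has a finite limit $T_0$, which proves \eqref{aT}.

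Let $\ph=2\pi t/T$ and $\ell=\log(1+\sigma(\ph)/\eps)$. On $\mathcal J$ we have $d\ph/d\theta\asymp1$. At both ends of $\mathcal J$, the distances of $\ph$ and $\theta$ from the threshold are of exact order $\eps$. Hence $\sigma(\theta)\asymp\sigma(\ph)\ge c\eps$ on $\mathcal J$. Equations \eqref{dt} and \eqref{time} now give
\begin{equation}\label{theta}
\theta=\ph-2a\eps\ell+\eps\tilde k,\qquad\frac{d\theta}{d\ph}=1+O\Bigl(\frac{\eps}{\sigma(\theta)}\Bigr).
\end{equation}
Here $\tilde k$ is bounded and converges to $T_0\ph/\pi-k_0$ for each $\ph\in(0,2\pi)$.

\emph{Pulses.} Put $\tilde Z=2\eps^2Q\cdot B$, a positive multiple of $Z_B$. We use \eqref{f}, \eqref{QB}, and the identities $2\eps^2/\varrho^2=1-\cos\theta$ and $(1-\cos\theta)y=-\eps\sin\theta$. On $\mathcal J$ they give
\[
\tilde Z=\beta(0)(1-\cos\theta)-\eps\bigl(\beta'(0)-a\beta(0)\bigr)\sin\theta+E,
\]
with $E=O(\eps^2)$ and $dE/d\ph=O(\eps)$. By \eqref{theta},
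\begin{align*}
1-\cos\theta&=1-\cos\ph+\eps(\tilde k-2a\ell)\sin\ph+o(\eps),\\
\frac{d}{d\ph}(1-\cos\theta)&=\sin\ph-2a\eps\ell\cos\ph+O(\eps).
\end{align*}
Also, $(\ell\sin\ph)'=\ell\cos\ph+O(1)$. Outside $\mathcal J$ we have $\sigma(\ph)=O(\eps)$, $\tilde Z=O(\eps^2)$ and $\tilde Z'=O(\eps)$. On the whole circle, therefore,
\begin{equation}\label{final}
\tilde Z=\beta(0)Z^*_\eps+\eps\rho_\eps,\qquad Z^*_\eps=1-\cos\ph-2a\eps\ell\sin\ph,\qquad\|\rho_\eps\|_{C^1}\le C\|B\|_{C^2}.
\end{equation}
As $\eps\to0$, we have $\beta(0)\to b$ and
\[
\rho_\eps\to\frac{bT_0}{\pi}(\ph-\pi)\sin\ph+\mathrm{const}\cdot\sin\ph .
\]
The convergence is pointwise, and hence uniform by the $C^1$ bound. We divide \eqref{final} by $|\beta(0)|$, write $\ell=\log(1/\eps)+\log(\eps+\sigma)$, and absorb the constant multiple of $\sin\ph$ into $\Lambda$. This gives \eqref{Zexp}.

\emph{Synapses.} The derivation of \eqref{final} used neither $b\neq0$ nor the vanishing of $B$ on the threshold. It also allows $B$ to depend on $I$, provided that it converges in $C^2$. We apply it to $G(\cdot,\gamma_I(t))$ for each $t$. The derivative of $Z_\eps^*$ is uniformly Lipschitz and converges to $\sin\ph$. Consequently
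\[
\eps^{-1}\bigl(Z^*_\eps(\ph+2\pi t/T)-Z^*_\eps(\ph)\bigr)
\]
is bounded by $C|t|$ in $C^1$ and converges to $2t\sin\ph$. By \eqref{silent} and dominated convergence, we may integrate over $t$ in \eqref{Zsyn}. The result is again of the form \eqref{final}, with a leading coefficient that tends to $b$ and a remainder with a limit of the same form. This completes the proof of Proposition~\ref{expansion}.

\subsection{Return maps for weak coupling}\label{a:avg}

Fix $I>0$, and record the phase differences whenever $\ph_N$ passes through zero. In both networks this gives a return map
\begin{equation}\label{ret}
\mathcal R_\varkappa=\mathrm{id}+\varkappa X[Z]+o(\varkappa)\qquad\text{in }C^1 .
\end{equation}

For \eqref{pulse}, the order of the phases is preserved when $\varkappa$ is small. On each closed simplex of ordered phases, $\mathcal R_\varkappa$ is a composition of $N$ firing maps \cite{GE,LY}. These maps extend smoothly to a neighborhood of the simplex. Oscillator $i$ receives from oscillator $j$ the kick $\frac\varkappa NZ(\ph_i-\ph_j)+O(\varkappa^2)$, which gives \eqref{ret}. We treat each of the finitely many simplices separately.

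For \eqref{syn}, the product of the cycles is a normally attracting invariant torus. For small $\varkappa$ it persists, together with its stable fibers, and it is locally unique and hence symmetric under permutations \cite{HPS}. Each of our solutions converges exponentially to a solution on the perturbed torus, whose initial phases differ from the given ones by $o(1)$, uniformly. On this torus
\[
\dot\ph_i=\frac{2\pi}T+\frac\varkappa N\sum_j\nabla\Theta(x_i)\cdot G(x_i,x_j).
\]
Integration over one return gives \eqref{ret} with $Z$ from \eqref{Zsyn}; see \cite[Ch.~9]{HI}.

In both cases the cluster subspaces are invariant. Between returns the phase differences change by $O(\varkappa)$, and the return times are constant up to $O(\varkappa)$. We have used three consequences of \eqref{ret}.

First, the iterates of $\mathcal R_\varkappa$ approximate the flow of $X[Z]$ uniformly on bounded intervals of the time $\varkappa\cdot(\text{number of returns})$. This follows from Gronwall's inequality.

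Second, suppose that $X[Z]P<0$ on $\{\delta_1/2\le P\le\delta_1\}$. Then $\mathcal R_\varkappa$ maps $\{P\le\delta_1\}$ into itself for small $\varkappa$.

Third, let $q_\eps$ be a hyperbolic sink of $X[Z]$. In an adapted norm, $\mathcal R_\varkappa$ has Lipschitz constant at most $1-c'\varkappa$ on a fixed ball around $q_\eps$, for some $c'>0$. It moves the center by $o(\varkappa)$. It therefore has a unique fixed point in the ball, which is exponentially attracting and tends to $q_\eps$ as $\varkappa\to0$. The fixed point attracts $q_\eps$, so it lies in the same cluster subspace. By the first consequence, it attracts any given compact subset of the basin of $q_\eps$ once $\varkappa$ is small. This fixed point gives the periodic orbit in Theorem~\ref{main}(i).

\end{document}
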